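\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{examp}{Example}[section]
\newtheorem{algo}{Algorithm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\amin}{a_{\min}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{Instance-optimal perfect samplers\\ using local observations of the target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study perfect sampling from an unknown finite distribution that is observed only through draws conditioned on given subsets. Examples are pairwise comparisons and transitions of an unknown reversible Markov chain. In the birth-and-death case, we construct one monotone sampler that is optimal for every target distribution. Its expected number of observations is within an absolute constant factor of that of any perfect sampler, even one designed for that target. For arbitrary subsets, we construct a sampler with the same guarantee up to an additive coupon-collector term. For sparse families with bounded local ratios this term is absorbed, and we determine the optimal cost of every target up to a constant factor. The cost is a ratio of effective resistance to log-probability, and it is polynomial even when the local chain mixes exponentially slowly. It also shows that exact sampling can be polynomially more expensive than sampling with stretched-exponentially small error.
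\end{abstract}

\section{Introduction}

Coupling from the past (CFTP), due to \citet{PW96}, turns a Markov chain into an exact sampler for its stationary distribution. It is easiest to run when the chain is monotone. \citet{Ma17} showed that every positive distribution $\pi$ on $\{0,1,\dots,N\}$ is stationary for a monotone birth-and-death process (BD-process) built from the ratios $\pi(i)/\pi(i+1)$. This gives a general-purpose perfect sampler that uses only local information about $\pi$. However, its running time is exponential in $N$ when $\pi$ has two modes separated by a deep valley.

If the ratios are given as numbers, one can avoid the valley by multiplying them together. If they can only be \emph{observed}, for instance through draws from $\pi$ conditioned on $\{i,i+1\}$, then no finite amount of data determines them. Exact sampling from observed transitions goes back to \citet{AGT92} and \citet{LW95}, and \citet{PW98} achieved it within a constant times the mean hitting time. \citet{Mo19} used monotone BD-processes driven by an unknown coin, and \citet{SG25} studied exact coins whose odds are a product of unknown odds. The closest work to ours is that of \citet{FKT22}, who removed the effect of valleys for pairwise comparisons with bounded ratios. On $n$ items their sampler uses $\widetilde O(n^2/\lambda)$ comparisons, where $\lambda$ is the spectral gap of the Laplacian of the distribution of compared pairs.

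Our aim is to find the least number of observations that each individual target requires, and a single sampler that attains this number without knowing the target.

We use the model of \citet{FKT22}. Let $\pi$ be a positive distribution on a set $V$ of $n\ge2$ \emph{items}. Let $\cS$ be a known family of subsets of $V$ of size at least two, called \emph{menus}. We assume that the bipartite graph on $V\cup\cS$ with edge set $E=\{(S,v):v\in S\in\cS\}$ is connected, and we put $M=|E|\ge n$. A \emph{design} is a positive vector $Q$ on $\cS$ with total mass at most one. The observations are i.i.d., and each equals the edge $e=(S,v)$ with probability
\begin{equation}\label{eq-a}
a_e=Q(S)\frac{\pi(v)}{\pi(S)} .
\end{equation}
With the remaining probability an observation is blank. Let $\amin=\min_e a_e$. The \emph{BD case} is $V=\{0,\dots,N\}$ with menus $\{i,i+1\}$, $0\le i<N$.

A sampler reads the observations one by one and may use its own randomness. Its \emph{running time} $T$ is the number of observations read. It is \emph{perfect for $Q$} if, for every positive target on $V$, it stops almost surely and its output has exactly the target law. Define
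\[
\tau=\tau(\pi,Q)=\inf\EE_{\pi,Q}[T],
\]
where the infimum is over all samplers that are perfect for $Q$. These competitors may be tailored to $\pi$ and $Q$. They must be correct on other targets, but may be arbitrarily slow there.

Our two samplers know neither $\pi$ nor $Q$. In the BD case, we construct a monotone sampler such that
\begin{equation}\label{eq-main1}
\EE[T]\le C\tau\qquad\text{for all $N$, $\pi$ and $Q$}
\end{equation}
(Theorem~\ref{thm-BD}). Here and below, $C$ denotes an absolute constant whose value may change from line to line.

For general menus, let $R(A,B)$ be the effective resistance between two sets of items when the edges have conductances $a_e$. Define
\begin{equation}\label{eq-Theta}
\Theta=\max\left\{\frac{R(A,B)}{\log(1/\pi(B))}:\ A\subset V,\ \pi(A)\ge\tfrac12,\ \emptyset\ne B\subset V\setminus A\right\}.
\end{equation}
We construct a sampler such that, for all $\cS$, $\pi$ and $Q$,
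\begin{equation}\label{eq-main2}
\EE[T]\le C\Big(\Theta+\frac{\log M}{\amin}\Big)
\qquad\text{and}\qquad
\EE[T]\le C\Big(\tau+\frac{\log M}{\amin}\Big)
\end{equation}
(Theorem~\ref{thm-general}). The additive term is the coupon-collector bound on the time to see every outcome once. It is of order at most $\tau$ when the menus have bounded size and $1/\amin=O(n)$. In that case
\[
\EE[T]\asymp\tau\asymp\Theta+n\log n .
\]

We draw two consequences. First, an unknown reversible chain with a known transition graph can be sampled exactly at a cost that does not involve its mixing time (Corollary~\ref{coro-chain}). Second, exactness can have a polynomial price (Corollary~\ref{coro-gap}). Resistances are known to govern the error in \emph{estimating} $\pi$ from comparisons \citep{HOS19}, but the denominator in (\ref{eq-Theta}) is essential here: $\tau$ can be polynomially far from both the largest and the average resistance (Example~\ref{ex-floor}).

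Several of our tools are borrowed. We use the change of measure of \citet{Wa47} and the coupling by common exponential clocks (see, e.g., \citealt{AS19}). We also use the gamma-distributed estimators of \citet{Hu13}, the pseudo-marginal principle \citep{AR09}, and the coalescence of independent Metropolis chains \citep{CT02}. Section~\ref{sec-flow} combines capacitary truncation in the style of \citet{Maz11} with a second-moment argument familiar from multiplicative chaos \citep{Ka85}. For standard facts on electrical networks, see \citet[Chapter~2]{LP16}.

We write $x\vee y$ and $x\wedge y$ for the maximum and minimum, $x_+=x\vee0$, and $\mu(f)=\sum_{v\in V}\mu(v)f(v)$. A random map $F:V\to V$ \emph{preserves} $\pi$ if $F(X)\sim\pi$ whenever $X\sim\pi$ is independent of $F$. We place the observations at the points of an independent rate-one Poisson process, which the sampler can generate itself. Each edge $e$ then receives an independent Poisson stream of rate $a_e$, and the expected time at which a sampler stops equals $\EE[T]$.

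Section~\ref{sec-lower} proves the lower bounds. Sections~\ref{sec-monotone} and~\ref{sec-flow} construct the random maps for the BD case and the general case. Section~\ref{sec-samplers} assembles the samplers and discusses their performance.

\section{Lower bounds for the running time}\label{sec-lower}

The quantity $\tau$ is finite by the first bound in (\ref{eq-main2}), whose proof does not use this section or the next. For $f:V\cup\cS\to\mathbb R$, let
\[
\cI(f)=\sum_{(S,v)\in E}a_{(S,v)}\,\chi\big(f(v)-f(S)\big),\qquad \chi(x)=e^x-1-x .
\]

\begin{lem}\label{lem-tilt}
If $f$ vanishes on a set $A\subset V$ with $\pi(A)\ge1/2$, then $\pi(e^f)\le4\exp\{2\tau\cI(f)\}$.
\end{lem}

\begin{proof}
Let $\pi'=\pi e^f/\pi(e^f)$ and $\pi_S=\pi(\,\cdot\mid S)$. The relative entropy of one observation under $\pi$ with respect to one under $\pi'$ is
\[
\sum_SQ(S)\big[\log\pi_S(e^{f-f(S)})-\pi_S(f-f(S))\big]\le\cI(f).
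\]
Take a perfect sampler with $\EE[T]<\infty$. By Wald's identity, the relative entropy of its whole run is at most $\EE[T]\cI(f)$. The event that its output lies in $A$ has probabilities $\pi(A)$ and $\pi'(A)\le1/\pi(e^f)$ under the two targets. The data-processing inequality gives
\[
\EE[T]\cI(f)\ge\pi(A)\log\frac1{\pi'(A)}-\log2\ge\frac12\log\pi(e^f)-\log2 .
\]
Now take the infimum over samplers.
\end{proof}

\begin{lem}\label{lem-witness}
Almost surely, for every nonempty $B\subset V$ not containing its output, a perfect sampler has read an observation $(S,v)$ with $S\cap B\ne\emptyset$ and $v\notin B$. In particular, $\tau\ge1$.
\end{lem}

\begin{proof}
Otherwise there are $B$, an item $u\notin B$ and a finite sequence with no such observation, after which the sampler outputs $u$ with positive probability. Multiply $\pi$ on $B$ by $x>1$ and renormalize. The probability of the sequence does not decrease, while the target probability of $u$ tends to zero as $x\to\infty$. This contradicts perfectness.
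\end{proof}

\begin{thm}\label{thm-lower}
We have $\Theta\le24(\tau\vee\amin^{-1})$. If every menu has at most $d$ items, then also $\tau\ge c_d\,n\log n$, where $c_d>0$ depends only on $d$.
\end{thm}

\begin{proof}
Take $A,B$ as in (\ref{eq-Theta}), and put $R=R(A,B)$, $s=\tau\vee\amin^{-1}$ and $x=R/(4s)$. Let $h$ be the potential equal to $0$ on $A$ and $1$ on $B$. Its energy and its total current are both $1/R$, so it changes by at most $1/(Ra_e)$ across $e$. Thus $xh$ changes by at most one across every edge. Since $\chi(y)\le y^2$ for $|y|\le1$, we get $\cI(xh)\le x^2/R$. Lemma~\ref{lem-tilt} yields $\pi(B)e^x\le4e^{x/2}$. As $\pi(B)\le1/2$,
\[
R/(8s)\le\log(4/\pi(B))\le3\log(1/\pi(B)),
\]
which is the first claim.

Apply Lemma~\ref{lem-witness} to the singletons and to the complement of the output. It shows that every item belongs to an observed menu when the sampler stops. Let $q_{uv}=\sum_{S\ni u,v}Q(S)$. The set $V'=\{v:q_{vv}\le2d/n\}$ has at least $n/2$ elements. For $t=n\log n/(4d)$, let $X$ be the sum of $e^{tq_{vv}}$ over those $v\in V'$ that belong to no menu observed by time $t$. Then $\EE[X]=|V'|$. Using $e^y-1\le ye^y$ and $\sum_vq_{uv}\le dq_{uu}$, we obtain
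\[
\operatorname{Var}X=\sum_{u,v\in V'}(e^{tq_{uv}}-1)\le\tfrac12|V'|\,d\sqrt n\log n .
\]
Hence $\PP(X=0)\le d\log n/\sqrt n$, and $\tau\ge t/2$ for large $n$. The remaining $n$ are covered by $\tau\ge1$.
\end{proof}

\section{Monotone chain from the observations in the BD case}\label{sec-monotone}

Section~\ref{sub-mono-construct} constructs a monotone random map that can cross a valley in one step. Section~\ref{sub-mono-coal} shows that it is likely to be constant once it is given $C\tau$ observations.

\subsection{Construction of a monotone random map}\label{sub-mono-construct}

Observe the streams for a time $t$. Let $X_i^+$ and $X_i^-$ count the observations of the menu $\{i,i+1\}$ with outcomes $i+1$ and $i$, respectively. Their rates satisfy $a_i^+/a_i^-=\pi(i+1)/\pi(i)$. Define
\[
\rho(v,u)=\prod_{i=v}^{u-1}\frac{X_i^+}{X_i^-+1}\quad(u\ge v),\qquad
\rho(v,u)=\prod_{i=u}^{v-1}\frac{X_i^-}{X_i^++1}\quad(u<v).
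\]
With independent standard exponential variables $\xi_0,\dots,\xi_N$, let
\begin{equation}\label{eq-Ft}
F_t(v)=\mathop{\rm arg\,max}_{u\in V}\ \rho(v,u)/\xi_u .
\end{equation}

\begin{thm}\label{thm-monotone}
The map $F_t$ preserves $\pi$ and is almost surely nondecreasing.
\end{thm}

\begin{proof}
Let $v\sim\pi$ be independent of the counts, and consider the statistic
\[
\Xi=\big(X_i^++1\{i<v\},\ X_i^-+1\{i\ge v\}\big)_{0\le i<N}.
\]
A state $u>v$ gives the same $\Xi$ exactly when $X_i^+$ is lowered by one and $X_i^-$ is raised by one for $v\le i<u$. The probability of that configuration, divided by that of the actual one, is
\[
\frac{\pi(u)}{\pi(v)}\prod_{i=v}^{u-1}\frac{X_i^+}{ta_i^+}\cdot\frac{ta_i^-}{X_i^-+1}=\rho(v,u).
\]
The case $u<v$ is symmetric. Given $v$ and the counts, (\ref{eq-Ft}) selects $u$ with probability proportional to $\rho(v,u)$. Thus $F_t(v)$ is a fresh draw from the conditional law of $v$ given $\Xi$, and so has law $\pi$.

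Now fix $v<N$. Let $\alpha=\max_{u\le v}\rho(v,u)/\xi_u$ and $\beta=\max_{u>v}\rho(v+1,u)/\xi_u$, with maximizers $u_-<u_+$. Both $F_t(v)$ and $F_t(v+1)$ lie in $\{u_-,u_+\}$. The former equals $u_+$ when $X_v^+\beta>(X_v^-+1)\alpha$, and the latter does when $(X_v^++1)\beta>X_v^-\alpha$. The first inequality implies the second.
\end{proof}

\subsection{Coalescence probability of the monotone random map}\label{sub-mono-coal}

\begin{thm}\label{thm-coal1}
There is an absolute constant $C_1\ge1$ such that $\PP(F_t\text{ is constant})\ge2/3$ for all $t\ge C_1\tau$.
\end{thm}

\begin{proof}
Fix a median $m$ of $\pi$. For the menu $\{i,i+1\}$, let $p_i$ and $O_i$ be the rate and count of the outcome farther from $m$. Let $q_i$ and $I_i$ be those of the outcome nearer to $m$. Write $[m,u]$ for the set of indices of the menus between $m$ and $u$, so that $\pi(u)/\pi(m)=\prod_{i\in[m,u]}p_i/q_i$. Put
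\[
s=32\tau,\qquad\eta=s/t,\qquad z_i=\frac1{s(p_i\wedge q_i)} .
\]
We show that the coalescence probability tends to one as $\eta\to0$, uniformly in $N$, $\pi$ and $Q$.

\emph{Step 1: the inward counts are positive.}
Take a perfect sampler with $\EE[T]\le2\tau$. With probability at least $1/4$, it stops by time $8\tau$ with an output at most $m$. On this event, Lemma~\ref{lem-witness} with $B=\{i+1,\dots,N\}$ shows that the inward outcome of every menu to the right of $m$ has been observed. The same argument applies on the left. Hence $sq_i\ge1$ for all $i$. Splitting time into intervals of length $8\tau$, we also see that $\Omega=\{I_i\ge1\text{ for all }i\}$ satisfies
\begin{equation}\label{eq-Omega}
\PP(\Omega^c)\le2(3/4)^{\lfloor4/\eta\rfloor}.
\end{equation}

\emph{Step 2: an inequality for the target.}
We claim that
\begin{equation}\label{eq-key}
\sum_u\pi(u)\prod_{i\in[m,u]}(1+yz_i)\le1+35y,\qquad0\le y\le1 .
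\end{equation}
By convexity it suffices to treat $y=1$. Let $\ell(u)=\sum_{i\in[m,u]}(z_i\wedge1)$ and fix an integer $r\ge1$. Define $f=0$ on $\{0,\dots,m\}$. For $i\ge m$, let the increment $d_i=f(i+1)-f(i)$ be $\log(1+3z_i)$ if $\ell(i+1)\le r$, and zero otherwise. Give each menu the value of $f$ at whichever of its items has the larger rate. Since $\chi(-d_i)\le\chi(d_i)$, a menu with $d_i>0$ contributes to $\cI(f)$ at most
\[
(p_i\wedge q_i)\{3z_i-\log(1+3z_i)\}\le5(z_i\wedge1)/s .
\]
Thus $\cI(f)\le5r/s$, and Lemma~\ref{lem-tilt} gives $\pi(e^f)\le4e^{5r/16}$. Because $1+3z\ge(1+z)2^{z\wedge1}$,
\[
\sum_{u>m:\ r-1<\ell(u)\le r}\pi(u)\prod_{i\in[m,u]}(1+z_i)\le4\cdot2^{1-r}e^{5r/16}.
\]
The sum of the right side over $r\ge1$ is less than $17.5$. Adding the same bound for $u<m$ and the term $u=m$ proves (\ref{eq-key}).

\emph{Step 3: all rows of $\rho$ are nearly proportional.}
Let
\[
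\ul\rho(u)=\prod_{i\in[m,u]}\frac{O_i}{I_i+1},\qquad
\ol\rho(u)=\prod_{i\in[m,u]}\frac{O_i+1}{I_i},
\]
the latter being defined on $\Omega$. On $\Omega$, the ratio $\rho(v,u)/\rho(v,m)$ is a product over $i\in[m,u]$. Its $i$th factor is $(O_i+1)/I_i$ if $i\in[m,v]$, and $O_i/(I_i+1)$ otherwise. The ratio therefore lies between $\ul\rho(u)$ and $\ol\rho(u)$ for every $v$. Consequently $F_t\equiv u$ whenever $\ul\rho(u)/\xi_u>\ol\rho(w)/\xi_w$ for all $w\ne u$. These events are disjoint, and so on $\Omega$,
\begin{equation}\label{eq-sandwich}
\PP(F_t\text{ is constant}\mid\text{counts})\ge\ul W/\ol W,
\end{equation}
where $\ul W=\pi(m)\sum_u\ul\rho(u)$ and $\ol W=\pi(m)\sum_u\ol\rho(u)$.

Let $I$ be Poisson with mean $x$. Then $\EE[1/(I+1)]=(1-e^{-x})/x$ and $\EE[I!/(I+j)!]\le x^{-j}$. Combining these with $j^{-1}\le(j+1)^{-1}+3/\{(j+1)(j+2)\}$ for $j\ge1$ gives
\[
\EE[I^{-1};I\ge1]\le x^{-1}(1+3/x),\qquad\EE[(I+1)^{-2}]\le x^{-2}(1+3/x).
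\]
For $\eta\le1/7$, we have $tq_i\ge1$, and hence
\[
\Big(1+\frac1{tp_i}\Big)\Big(1+\frac3{tq_i}\Big)\le1+7\eta z_i,\qquad e^{-tq_i}\le\eta z_i .
\]
Independence of the counts and (\ref{eq-key}) now yield
\[
\EE[\ol W;\Omega]\le1+245\eta,\qquad\EE[\ul W^2]\le1+245\eta,\qquad\EE[\ul W]\ge1-35\eta .
\]
For the second bound, we first applied Jensen's inequality with weights $\pi(u)$. It follows that $\ul W\to1$ in $L^2$. By (\ref{eq-Omega}), the nonnegative variable $(\ol W-\ul W)1_\Omega$ has mean tending to zero. The theorem follows from (\ref{eq-sandwich}).
\end{proof}

\section{Markov chain from electrical flows in the general case}\label{sec-flow}

The map (\ref{eq-Ft}) moves one unit of count along the path from $v$ to $u$. On a general graph, we spread this unit as an electrical flow. To make sense of fractional counts, we work with waiting times, whose gamma laws allow fractional shapes.

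\subsection{Construction of a random map}\label{sub-flow-construct}

Let $k=(k_e)_{e\in E}$ be a vector of positive integers. To take a \emph{block of size $k$}, we wait until each edge $e$ has received $k_e$ new observations, and record the time $Y_e$ that this took on $e$. Successive blocks are independent. The vector $aY=(a_eY_e)_e$ has law $\gamma_k$, the product of the standard gamma laws with shapes $k_e$. For the rest of this section, assume that $\kappa:=\min_ek_e\ge8$. For $x\in[-1,1]^E$, let
\[
w_k(x;Y)=\prod_eY_e^{x_e}\frac{\Gamma(k_e)}{\Gamma(k_e+x_e)} .
\]
Then $w_k(x;\cdot)$ is the density of $\gamma_{k+x}$ with respect to $\gamma_k$.

Give the edges the conductances $k_e$ and orient them from menus to items. For distributions $\lambda,\nu$ on $V$, let $x^{\lambda,\nu}$ be the electrical current with source $\lambda$ and sink $\nu$. We identify an item with its point mass. The current is linear in $\lambda-\nu$, its entries lie in $[-1,1]$, and
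\[
\sum_{v\in S}x^{\lambda,\nu}_{(S,v)}=0,\qquad\sum_{S\ni v}x^{\lambda,\nu}_{(S,v)}=\nu(v)-\lambda(v).
\]
By (\ref{eq-a}), these conservation laws imply
\begin{equation}\label{eq-gauge}
w_k(x^{u,\nu};Y)=\pi(u)\,w_k(x^{u,\nu};aY)\prod_v\pi(v)^{-\nu(v)} .
\end{equation}
The left side is computable from the data, and the last product does not depend on $u$.

We define a random map $\Phi_k$ in three steps.
\begin{enumerate}
\item Fix any item $o$ and take a block $Y^0$ of size $k$. Let $\nu$ be the distribution with $\nu(u)\propto w_k(x^{u,o};Y^0)$. Put $y^u=x^{u,\nu}$ and $Z(Y)=\sum_uw_k(y^u;Y)$.
\item Take a block $Y^1$ of size $k$. Draw $u^*$ from the distribution $w_k(y^u;Y^1)/Z(Y^1)$, $u\in V$.
\item Take a block $Y^2$ of size $k+2$. For $v\in V$ and $1\le j\le\kappa$, obtain $Y^{v,j}$ by multiplying each $Y^2_e$ by an independent ${\rm Beta}(k_e+y^v_e,\,2-y^v_e)$ variable. With one uniform variable $U$ on $(0,1)$, set
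\begin{equation}\label{eq-Phi}
\Phi_k(v)=u^*\quad\text{if}\quad U\le\frac1\kappa\sum_{j=1}^\kappa\Big(1\wedge\frac{Z(Y^1)}{Z(Y^{v,j})}\Big),
\end{equation}
and $\Phi_k(v)=v$ otherwise.
\end{enumerate}

\begin{thm}\label{thm-preserve}
The map $\Phi_k$ preserves $\pi$.
\end{thm}

\begin{proof}
Condition on $\nu$ and let $z(G)=\sum_u\pi(u)w_k(y^u;G)$. By (\ref{eq-gauge}), $Z(Y)$ is a constant multiple of $z(aY)$. By the beta--gamma identity, $aY^{v,j}$ has law $\gamma_{k+y^v}$. Let $G,G'$ be independent with law $\gamma_k$. For $u\ne v$,
\[
\pi(v)\PP(\Phi_k(v)=u\mid\nu)
=\EE\left[\frac{\pi(v)w_k(y^v;G)\ \pi(u)w_k(y^u;G')}{z(G)\vee z(G')}\right].
\]
This is symmetric in $u$ and $v$, so detailed balance holds.
\end{proof}

\subsection{Coalescence probability of the random map}

Let $\Theta_k$ be the quantity (\ref{eq-Theta}) for the conductances $k_e$.

\begin{thm}\label{thm-coal2}
There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. If $\varepsilon\le\varepsilon_0$ and
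\begin{equation}\label{eq-hyp}
\Theta_k\le\varepsilon,\qquad\kappa\ge\varepsilon^{-1}\log M,
\end{equation}
then $\PP(\Phi_k\text{ is constant})\ge2/3$.
\end{thm}

We assume (\ref{eq-hyp}) with $\varepsilon$ sufficiently small throughout this subsection. All estimates are uniform in the graph, $\pi$ and $k$. The difficulty is that (\ref{eq-hyp}) allows very large resistances to light items, yet every starting item must coalesce.

Write $x^\lambda=x^{\lambda,\pi}$, and let $\cL$ be the positive semidefinite Laplacian of the network. Let $g(\lambda,\cdot)$ be the solution of $\cL h=\lambda-\pi$ with $\pi(h)=0$. Its average under $\lambda'$ is the symmetric form
\[
g(\lambda,\lambda')=\sum_ex^\lambda_ex^{\lambda'}_e/k_e .
\]
The value of a potential at a menu is an average of its values at items. By the maximum principle, $g(v,\cdot)$ is largest at $v$. We also need the error term
\[
\Psi(\lambda,\lambda')=\sum_e|x^\lambda_e||x^{\lambda'}_e|/k_e^2 .
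\]

\begin{lem}\label{lem-green}
For every item $v$ and every distribution $\lambda$ on $V$, the following hold.
\begin{enumerate}
\item $g(v,\cdot)\ge-2\varepsilon$, and $\pi\{u:g(u,v)\ge\varepsilon+s\}\le e^{-s/\varepsilon}$ for $s\ge0$.
\item If $s\ge2\varepsilon$ and $\lambda$ is supported on $\{u:g(u,v)\ge s\}$, then $g(\lambda,\lambda)\ge s/2$.
\item With $h^*=\max_ug(\lambda,u)$, we have $\Psi(\lambda,v)\le2\varepsilon\{1+g(\lambda,v)+(1+h^*)/\log M\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x$ be a current between two distributions, with potential $h$, and let $\nabla_e$ denote the difference across $e$. The current crosses each level of $h$ in one direction only, and its total there is at most one. Hence, for every continuous nondecreasing $\varphi$,
\begin{equation}\label{eq-coarea}
\sum_e|x_e|\,|\nabla_e\varphi(h)|\le\varphi(\max h)-\varphi(\min h).
\end{equation}
In particular, the truncation of $h$ to an interval $[s_1,s_2]$ has energy at most $s_2-s_1$. By the Dirichlet principle, the sets of items $\{h\le s_1\}$ and $\{h\ge s_2\}$ are at resistance at least $s_2-s_1$. Since $\Theta_k\le\varepsilon$, if one of these sets has mass at least $1/2$, then the other has mass at most $e^{-(s_2-s_1)/\varepsilon}$.

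(i) Write $g_v=g(v,\cdot)$ and let $m$ be a median of $g_v$ under $\pi$. Both tails of $g_v-m$ are at most $e^{-s/\varepsilon}$. As $\pi(g_v)=0$, we get $|m|\le\varepsilon$, which proves the tail bound.

Let $A=\{u\in V:g_v(u)\ge m\}$, and take an item $u\notin A$. Let $h\ge0$ be the potential of the unit current from $u$ to $A$, with $h=0$ on $A$. Then $\cL h=\delta_u-\omega$ for a distribution $\omega$ on $A$, and $\pi(h)\le\varepsilon$ by the first paragraph. Symmetry of $\cL$ gives
\[
g_v(u)-\omega(g_v)=h(v)-\pi(h)\ge-\varepsilon .
\]
Thus $g_v(u)\ge m-\varepsilon\ge-2\varepsilon$.

(ii) By (i) and (\ref{eq-coarea}), the function $f=g_v\wedge s$ has energy at most $s+2\varepsilon\le2s$. By the Cauchy--Schwarz inequality, $s\le\lambda(f)-\pi(f)\le\{2s\,g(\lambda,\lambda)\}^{1/2}$.

(iii) Let $h=g(\lambda,\cdot)$ and $H=1+g_v$, so that $1/2\le H\le1+M$. Let $H_e$ be the sum of the values of $H$ at the two ends of $e$. At each node, the sum of $k_e(\nabla_eh)^2$ over the incident edges equals $2h\cL h-\cL(h^2)$. Multiplying by $H$ and summing over nodes gives
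\[
\sum_ek_eH_e(\nabla_eh)^2=2\lambda(Hh)-2\pi(Hh)-h(v)^2+\pi(h^2).
\]
By (i) and Jensen's inequality, $\pi(g_v^2)$ and $\pi(h^2)$ are $O(\varepsilon^2)$, and therefore so is $\pi(Hh)=\pi(g_vh)$. The last display is thus at most $2(1+h^*)\lambda(H)$. On the other hand, (\ref{eq-coarea}) gives
\[
\sum_e\frac{k_e(\nabla_eH)^2}{H_e}\le\sum_e|x_e^v||\nabla_e\log H|\le\log(2+2M)\le3\log M .
\]
By the Cauchy--Schwarz inequality and (\ref{eq-hyp}),
\[
\Psi(\lambda,v)\le\frac1\kappa\sum_ek_e|\nabla_eh||\nabla_eH|
\le\varepsilon\Big\{6\lambda(H)\frac{1+h^*}{\log M}\Big\}^{1/2}.
\]
Since $\lambda(H)=1+g(\lambda,v)$, the claim follows from the inequality of arithmetic and geometric means.
\end{proof}

For $x,y\in[-1,1]^E$, let
\[
J_k(x,y)=\sum_e\log\frac{\Gamma(k_e+x_e+y_e)\Gamma(k_e)}{\Gamma(k_e+x_e)\Gamma(k_e+y_e)} .
\]
The $e$th term is $x_ey_e\int_0^1\!\int_0^1(\log\Gamma)''(k_e+sx_e+ty_e)\,ds\,dt$, and $(\log\Gamma)''(z)=z^{-1}+O(z^{-2})$. Therefore
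\begin{equation}\label{eq-J}
\Big|J_l(x,y)-\sum_e\frac{x_ey_e}{k_e}\Big|\le C\sum_e\frac{|x_e||y_e|}{k_e^2},\qquad l\in\{k,k+2\}.
\end{equation}

Let $\varepsilon\le\delta\le1$. Call a distribution $\nu$ \emph{$\delta$-centered} if $\max_vg(\nu,v)\le\delta$. In particular, $\pi$ is $\delta$-centered. Fix such a $\nu$, and put
\[
y^u=x^u-x^\nu,\qquad r(u)=1+\frac{\log(1/\pi(u))}{\log M}.
\]
Lemma~\ref{lem-green}(i) gives $g(u,u)\le\varepsilon+\varepsilon\log(1/\pi(u))$. Hence part (iii) yields
\[
\Psi(u,v)\le C\varepsilon\{r(u)+g(u,v)_+\},\qquad\Psi(\nu,v)\le C\varepsilon .
\]
By convexity, $\Psi(\nu,\nu)\le C\varepsilon$ as well. Moreover,
\[
\sum_ey_e^uy_e^v/k_e=g(u,v)-g(\nu,u)-g(\nu,v)+g(\nu,\nu)\le g(u,v)+5\delta .
\]
Substituting these bounds into (\ref{eq-J}), we find an absolute constant $C_0$ such that, for $l\in\{k,k+2\}$,
\begin{equation}\label{eq-D}
J_l(y^u,y^v)\vee|J_k(x^u,-x^v)|\le D(u,v):=2g(u,v)_++C_0\delta r(u).
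\end{equation}
Note that $D(u,v)$ does not involve the possibly large quantity $g(v,v)$.

\begin{lem}\label{lem-chaos}
Let $\nu$ be $\delta$-centered, $l\in\{k,k+2\}$ and $G\sim\gamma_l$. Put $\mu(u)=\pi(u)w_l(y^u;G)$. As $\delta\to0$, both
\[
\mu(V)\qquad\text{and}\qquad\max_v\sum_u\mu(u)e^{2D(u,v)}
\]
tend to one in probability, uniformly in all other parameters.
\end{lem}

\begin{proof}
For each fixed $p>0$, Lemma~\ref{lem-green}(i) gives $\max_v\pi(e^{pg(\cdot,v)_+})=1+O(\delta)$. By concavity and $n\le M$, we also have, for small $\delta$,
\begin{equation}\label{eq-r}
\pi(e^{p\delta r})=e^{p\delta}\sum_u\pi(u)^{1-p\delta/\log M}\le e^{2p\delta}.
\end{equation}
The Cauchy--Schwarz inequality then gives $\max_v\pi(e^{D(\cdot,v)+40g(\cdot,v)_+})=1+O(\delta)$. Now $\EE[\mu(u)]=\pi(u)$ and, by (\ref{eq-D}),
\[
\EE[\mu(u)\mu(v)]=\pi(u)\pi(v)e^{J_l(y^u,y^v)}\le\pi(u)\pi(v)e^{D(u,v)}.
\]
Thus $\mu(V)$ has variance $O(\delta)$, which is the first claim. In addition, the nonnegative variable
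\[
X=\sum_{u,v}\mu(u)\mu(v)\big(e^{40g(u,v)_+}-1\big)
\]
has mean $O(\delta)$.

This single variable controls all starting items. Fix $v$ and $s\ge2\varepsilon$, and let $B=\{u:g(u,v)\ge s\}$. If $B$ is nonempty, apply Jensen's inequality and Lemma~\ref{lem-green}(ii) to $\lambda=\mu(\,\cdot\cap B)/\mu(B)$. This gives $\mu(B)^2(e^{20s}-1)\le X$. Integrating over $s$,
\[
\sum_u\mu(u)\big(e^{8g(u,v)_+}-1\big)\le(e^{16\varepsilon}-1)\mu(V)+\sqrt X\int_0^\infty\frac{8e^{8s}\,ds}{\sqrt{e^{20s}-1}} .
\]
The integral is finite. Hence the right side, which does not depend on $v$, tends to zero in probability. So does $\sum_u\mu(u)(e^{4C_0\delta r(u)}-1)$, by (\ref{eq-r}) and Markov's inequality. The second claim now follows from
\[
1\le e^{2D(u,v)}\le\tfrac12\big(e^{8g(u,v)_+}+e^{4C_0\delta r(u)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-coal2}]
We let $\varepsilon\to0$, and first show that step (i) of the construction finds a centered sink. Apply Lemma~\ref{lem-chaos} with sink $\pi$ and $\delta=\varepsilon$ to $\mu(u)=\pi(u)w_k(x^u;aY^0)$. Since $x^{u,o}=x^u-x^o$, equation (\ref{eq-gauge}) shows that the distribution $\nu$ of step (i) satisfies
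\[
\nu(u)\propto\mu(u)\exp\{-J_k(x^u,-x^o)\}.
\]
By (\ref{eq-D}), for every $v$,
\[
g(\nu,v)\le\frac{\mu\big(e^{D(\cdot,o)}g(\cdot,v)_+\big)}{\mu(e^{-D(\cdot,o)})}
\le\frac{\mu(e^{D(\cdot,o)})}{\mu(V)^2}\Big\{\mu\big(e^{2D(\cdot,o)}\big)\,\mu\big(e^{2D(\cdot,v)}-1\big)\Big\}^{1/2}.
\]
Here we used the Cauchy--Schwarz inequality twice, together with $g_+^2\le e^{2D}-1$. By the lemma, the maximum of the right side over $v$ tends to zero in probability. Thus there is a deterministic $\delta=\delta(\varepsilon)\ge\varepsilon$, tending to zero, such that $\nu$ is $\delta$-centered with probability $1-o(1)$.

Condition on such a $\nu$, and let $z$ be as in the proof of Theorem~\ref{thm-preserve}. Lemma~\ref{lem-chaos} shows that $z(aY^1)\to1$ in probability. The formula for the moments of a beta variable gives
\[
\EE[z(aY^{v,j})\mid Y^2]=\sum_u\pi(u)\,w_{k+2}(y^u;aY^2)\,e^{J_k(y^u,y^v)}.
\]
By (\ref{eq-D}) and Lemma~\ref{lem-chaos}, with probability $1-o(1)$ this is at most $1+o(1)$ for all $v$ simultaneously. Now use $1\wedge x^{-1}\ge1-x/4$. With probability $1-o(1)$, every summand in (\ref{eq-Phi}) has conditional mean at least $3/4-o(1)$ given $Y^1$ and $Y^2$.

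Given these blocks, the summands are independent. By Hoeffding's inequality, the probability that any of the $n$ averages falls $1/20$ below its mean is at most $ne^{-\kappa/200}\le M^{1-1/(200\varepsilon)}=o(1)$. Hence $\Phi_k\equiv u^*$ with probability at least $0.7-o(1)$.
\end{proof}

\section{Perfect samplers using the two chains}\label{sec-samplers}

Both samplers use the following form of CFTP. Let $f_1,f_2,\dots$ be independent random maps preserving $\pi$. Suppose that the first index $j^*$ for which $f_{j^*}$ is constant is almost surely finite. Then the value of $f_1\circ\cdots\circ f_{j^*}$ has law $\pi$. Indeed, for an independent $X\sim\pi$, the variable $f_1\circ\cdots\circ f_j(X)$ has law $\pi$ for every $j$, and it equals that value once $j\ge j^*$.

\begin{algo}[Monotone sampler for the BD case]\label{algo-BD}\
\begin{enumerate}
\item For $j=1,2,\dots$, generate $f_j=F_{2^j}$ from fresh observations, until $f_j(0)=f_j(N)$.
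\item Return $f_1\circ\cdots\circ f_j(0)$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm-BD}
In the BD case, Algorithm~\ref{algo-BD} is perfect for every design, and $\EE[T]\le C\tau(\pi,Q)$ for all $N$, $\pi$ and $Q$.
\end{thm}

\begin{proof}
Let $j_0\ge1$ be the least index with $2^{j_0}\ge C_1\tau$. By Theorem~\ref{thm-coal1},
\[
\EE[T]\le\sum_{j\le j_0}2^j+\sum_{i\ge1}2^{j_0+i}3^{-i}\le4\cdot2^{j_0}\le8C_1\tau .
\]
Perfectness follows from Theorem~\ref{thm-monotone}.
\end{proof}

\begin{algo}[Flow sampler for general menus]\label{algo-flow}\
\begin{enumerate}
\item Let $L=\lceil8+\log M\rceil$. Take a block $\sigma$ of size $L$ on every edge, and let $\sigma^*=\max_e\sigma_e$.
\item For $j=1,2,\dots$, set $k_e=\lceil2^jL\sigma^*/\sigma_e\rceil$ and generate $f_j=\Phi_k$ from fresh observations, until $f_j$ is constant.
\item Return the value of $f_1\circ\cdots\circ f_j$.
\end{enumerate}
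\end{algo}

\begin{thm}\label{thm-general}
For every connected family of menus, Algorithm~\ref{algo-flow} is perfect for every design and satisfies both bounds in (\ref{eq-main2}).
\end{thm}

\begin{proof}
Let $\zeta_e=a_e\sigma_e/L$ and $\Lambda=\max_e(\zeta_e\vee\zeta_e^{-1})$. For $x\ge1$, Chernoff's bound gives
\[
\PP(\zeta_e>x)\le(xe^{1-x})^L\le(e/x)^L,\qquad\PP(\zeta_e<1/x)\le(e/x)^L .
\]
Since $M\le e^L$, we get $\PP(\Lambda>x)\le2(e^2/x)^L$. As $L\ge8$, this implies $\EE[\Lambda^2]\le C$.

Condition on $\sigma$ and let $t_j=2^j\sigma^*$. At stage $j$,
\[
\kappa=2^jL,\qquad t_ja_e/\Lambda\le k_e\le2\Lambda t_ja_e .
\]
By Rayleigh monotonicity, $\Theta_k\le\Lambda\Theta/t_j$. Thus Theorem~\ref{thm-coal2} applies at every stage with $t_j\ge(\sigma^*\vee\Lambda\Theta)/\varepsilon_0$. The algorithm therefore stops almost surely, and it is perfect by Theorem~\ref{thm-preserve}.

If $G\sim\gamma_l$ with all $l_e\ge L$, then
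\[
\EE[e^{LG_e/(2l_e)}]=(1-L/(2l_e))^{-l_e}\le2^L .
\]
Hence $\EE[\max_eG_e/l_e]\le(2/L)\log(M2^L)\le4$. The three blocks of stage $j$ thus have expected total length at most $C\Lambda t_j$. Summing the geometric series as in the preceding proof, and using $\sigma^*\le\Lambda L/\amin$, we obtain
\[
\EE[T]\le C\,\EE[\Lambda(\sigma^*+\Lambda\Theta)]\le C\,\EE[\Lambda^2]\,(L/\amin+\Theta).
\]
This is the first bound in (\ref{eq-main2}). The second follows from Theorem~\ref{thm-lower}.
\end{proof}

Since $M\le1/\amin$, Theorems~\ref{thm-lower} and~\ref{thm-general} give the following result.

\begin{coro}\label{coro-sparse}
Suppose that every menu has at most $d$ items and that $\amin\ge c/n$. Then Algorithm~\ref{algo-flow} satisfies
\[
\EE[T]\asymp\tau\asymp\Theta+n\log n,
\]
with constants depending only on $c$ and $d$. This covers uniformly random comparisons on any connected graph with $O(n)$ edges, for all targets with bounded ratios across edges.
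\end{coro}

\begin{coro}\label{coro-chain}
Let $P$ be an unknown irreducible reversible chain on $n$ states, with a known transition graph of diameter $\Delta$. Let $p$ be its smallest positive off-diagonal entry, which need not be known. Its stationary distribution can be sampled exactly with an expected number $O(n(\Delta+\log n)/p)$ of simulated transitions.
\end{coro}

\begin{proof}
Choose a state $u$ uniformly and simulate a transition to $v$. Record $(\{u,v\},v)$, or a blank if $v=u$. By reversibility, these observations have the form (\ref{eq-a}). We have $\amin\ge p/n$ and $M\le n^2$, and every resistance between items is at most $2\Delta n/p$. Apply Theorem~\ref{thm-general}.
\end{proof}

For BD-processes, the resulting bound $O(N^2/p)$ is optimal in the worst case, even among samplers that choose adaptively where to simulate. To see this, let $P(i,i\pm1)=p\le1/4$ and multiply all upward probabilities by $e^{1/N}$. The relative entropy between the two laws of any one transition is $O(p/N^2)$, while that between the stationary distributions is bounded away from zero. The argument of Lemma~\ref{lem-tilt} then gives $\EE[T]=\Omega(N^2/p)$.

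In the next two examples, we take the BD case with $Q\equiv1/N$ and $N\ge4$. All rates $a_e$ are of order $1/N$, so Corollary~\ref{coro-sparse} applies.

\begin{examp}[Two modes]\label{ex-well}
Let $N$ be even and $\pi(i)\propto2^{|i-N/2|}$. All resistances are $O(N^2)$, and the sets $A=\{0,\dots,N/2\}$ and $B=\{N\}$ show that $\Theta\asymp N^2$. Both samplers thus have expected running time of order $N^2$. In contrast, any BD-process with this stationary distribution satisfies $P^t(0,N/2)\le\pi(N/2)/\pi(0)=2^{-N/2}$, and likewise from $N$. Its extreme copies coalesce within $t$ steps with probability at most $2t\,2^{-N/2}$.
\end{examp}

\begin{examp}[Geometric distribution with a floor]\label{ex-floor}
Let $\pi(i)\propto2^{-(i\wedge b)}$, where $b$ is an integer with $2\log_2N\le b\le N$. Every set $A$ of mass at least $1/2$ contains $0$ or $1$. If $i$ is the least element of a set $B$ disjoint from $A$, then $R(A,B)=O(N(i+1))$ and $\log(1/\pi(B))=\Omega(1+(i\wedge b))$. Hence $\Theta=O(N^2/b)$, and the sets $A=\{0,1\}$ and $B=\{N\}$ attain this order. Therefore
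\[
\tau\asymp N^2/b+N\log N .
\]
For every such $b$, the largest resistance is of order $N^2$, and the average $\sum_{u,v}\pi(u)\pi(v)R(u,v)$ is of order $N$. For $b\asymp\sqrt N$, the optimal cost is of order $N^{3/2}$.
\end{examp}

\begin{coro}[The price of exactness]\label{coro-gap}
Fix $0<\alpha<1$ and consider the BD case with $Q\equiv1/N$ and $N$ large. There is a sampler whose output is within total variation distance $\exp(-N^\alpha)$ of the target, for every target. On some target, this sampler has expected running time $O(N\log N)$, whereas $\tau\asymp N^{(3-\alpha)/2}$.
\end{coro}

\begin{proof}
Take a block of size one on every edge. For each menu, the log-ratio of the two waiting times equals $\log(\pi(i+1)/\pi(i))$ plus an independent standard logistic variable. The partial sums are $h(u)=\log(\pi(u)/\pi(0))+W_u$, where the law of the random walk $W$ does not depend on $\pi$. Let $s=CN^{(1+\alpha)/2}$ with $C$ large. By the exponential maximal inequality, the event $\Omega=\{\max_u|W_u|\le s\}$ fails with probability at most $\frac12\exp(-N^\alpha)$.

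Let $K$ be the smallest interval containing all $u$ with $h(u)\ge\max h-3s$. If $K$ is a single item, return it. Otherwise run Algorithm~\ref{algo-flow} on $K$, treating other menus as blanks. On $\Omega$, we have $\pi(V\setminus K)\le Ne^{-s}\le\frac12\exp(-N^\alpha)$. This proves the accuracy claim.

Now take Example~\ref{ex-floor} with $b=\lceil8s\rceil$, so that $\tau\asymp N^{(3-\alpha)/2}$. The initial block has expected length $O(N\log N)$. On $\Omega$, we have $K\subset\{0,\dots,b\}$. The target restricted to $K$ is then geometric and has $\Theta=O(N)$, so the remaining expected cost is $O(N\log N)$. On $\Omega^c$ it is $O(N^2)$, which contributes $o(1)$ to the mean.
\end{proof}

We finish by comparing our samplers with earlier methods. On Example~\ref{ex-well}, the bound of \citet{FKT22} is $\widetilde O(N^5)$, and they note that monotonicity saves one factor of $N$. The optimal order is $N^2$. Theorem~\ref{thm-general} also improves their bound for every known design on pairs with bounded ratios. Indeed, discarding the pairs with $Q(S)<\lambda/(2n)$ leaves a spectral gap of at least $\lambda/2$. Then $\Theta=O(1/\lambda)$, and so $\EE[T]=O(n\log n/\lambda)$. When the weights and transition probabilities can be computed, \citet{Go24} convert fast approximate samplers into fast perfect ones. Corollary~\ref{coro-gap} shows that when these quantities are only observed, no conversion can have polylogarithmic overhead on every target.

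Three limitations remain. For dense designs or very rare outcomes, the additive term in (\ref{eq-main2}) can exceed $\tau$, and outside the BD case we do not claim optimality in that regime. The benchmark $\tau$ concerns samplers that read the same stream of observations, not samplers that choose their menus. Finally, we count observations and assume exact real arithmetic. In that model, each stage takes a number of operations polynomial in $M$ and in the number of observations it reads, counting gamma-function evaluations and standard random variates as single operations.

\end{document}
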